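# Existence and nonexistence of solutions of the strictly monotone generalized polynomial variational inequality

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wang, Huang and Xu proved that the generalized variational inequality given by polynomial maps $f,g$ and a closed convex set $K\subseteq\mathbb R^n$ is uniquely solvable if $g(0)\in K$, $f$ is strictly monotone with respect to $g$ on $K$, and the leading tensors satisfy two conditions. We ask when strict monotonicity is the only condition needed on $f$. Let $n\ge2$, and let $g$ have odd degree, have a leading form vanishing only at the origin, and be injective on $g^{-1}(K)$. Suppose that every one-sided recession direction $d$ of $K$ is a regular value of the leading form. We prove that the problem is solvable for all strictly monotone polynomial $f$ if and only if, for each such $d$, the map $g$ sends some straight half-line onto a half-line in $K$ with direction $d$. The main step is the construction of an unsolvable problem whenever this condition fails. If $K$ is a polyhedron and the Jacobian of $g$ is invertible on $g^{-1}(K)$, that problem can be made strongly monotone. An explicit cubic complementarity problem shows that the theorem of Wang, Huang and Xu fails if its nonorthogonality condition is waived on a single line.

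**Keywords** Generalized variational inequality · Polynomial map · Strict monotonicity · Strong monotonicity · Recession direction · Tensor

## 1 Introduction

Throughout, $n\ge 2$ and $K\subseteq\mathbb R^n$ is nonempty, closed and convex. For continuous maps $f,g:\mathbb R^n\to\mathbb R^n$, the *generalized variational inequality* $GVI(g,f,K)$ asks for a point $x$ with

$$g(x)\in K,\qquad \langle f(x),u-g(x)\rangle\ge0\quad\text{for all }u\in K.$$

Put $X:=g^{-1}(K)$. The map $f$ is *strictly monotone with respect to $g$ on $K$* if

$$\langle f(x)-f(\bar x),g(x)-g(\bar x)\rangle>0\quad\text{for all distinct }x,\bar x\in X.$$

It is *strongly monotone with respect to $g$ on $K$* if the left-hand side is at least $c\|x-\bar x\|^2$ for a fixed $c>0$. We usually omit the words "with respect to $g$ on $K$".

Strict monotonicity allows at most one solution, so the issue is existence. Pang and Yao [10, Proposition 3.9] obtained a solution when $f$ is strongly monotone, $g$ is injective, and $g$ satisfies a linear growth condition on the nonempty set $X$.

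When $f$ and $g$ are polynomial, the problem is a *generalized polynomial variational inequality*. Write $f^\infty,g^\infty$ for the homogeneous parts of highest degree. Wang, Huang and Xu [13, Theorem 2] gave the following result.

**Theorem 1** *Let $f,g$ be polynomial maps with $g(0)\in K$. Then $GVI(g,f,K)$ has exactly one solution provided that*

(a) *$f$ is strictly monotone;*

(b) *$\langle f^\infty(x),g^\infty(x)\rangle\ne0$ whenever $x\ne0$;*

(c) *the map of larger degree (either map, if the degrees agree) has a positive definite leading tensor.*

For $g(x)=x$, related sufficient conditions appear in [6, 14]. Bai, Huang and Zheng [1] later gave sufficient conditions for weakly homogeneous pairs.

In the negative direction, Megiddo [8] found a feasible but unsolvable polynomial complementarity problem that is monotone, though not strictly. The example of Pham and Nguyen [11, Example 4.1], with $f=g=(x_1,x_1x_2-1)$ and $K=\mathbb R^2_+$, is strictly monotone and unsolvable. There, however, $g^\infty$ is degenerate and $g$ misses part of $K$, which cannot happen for the maps $g$ of Theorem 1. These results leave two questions. *For which such $g$ and $K$ is (a) the only condition needed on $f$? Does strong monotonicity help?*

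We answer the first question under a regularity assumption on $g^\infty$. The answer depends on whether $g$ maps certain straight half-lines onto half-lines. When in addition $K$ is a polyhedron and $Dg$ is invertible on $X$, the answer to the second question is no.

Section 2 introduces the geometric condition and proves three lemmas. Section 3 contains the main theorem, an explicit example and three corollaries. Section 4 concludes.

## 2 Preliminaries

A real tensor $\mathcal B=(b_{i i_1\cdots i_q})$ of order $q+1$ and dimension $n$ defines a homogeneous map by $(\mathcal Bx^q)_i=\sum b_{ii_1\cdots i_q}x_{i_1}\cdots x_{i_q}$. It is *positive definite* if $\langle\mathcal Bx^q,x\rangle>0$ for $x\neq0$. A polynomial map of degree $q$ has the form

$$g(x)=\mathcal B^{(1)}x^q+\mathcal B^{(2)}x^{q-1}+\dots+\mathcal B^{(q)}x+b,\qquad g^\infty(x)=\mathcal B^{(1)}x^q .$$

For nonnegative functions, $a_1\lesssim a_2$ means that $a_1\le Ca_2$ for a constant $C$, and $a_1\asymp a_2$ means that $a_1\lesssim a_2\lesssim a_1$.

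Our basic assumption is the following.

**(H)** *The degree $q$ is odd, $g^\infty(x)\ne0$ for $x\ne0$, and $g$ is injective on $X$.*

The first two requirements hold if $\mathcal B^{(1)}$ is positive definite. The third is necessary for a strictly monotone $f$ to exist. The hypotheses of Theorem 1 also imply (H), since (b) forces $\deg f+\deg g$ to be even and (c) makes one of the degrees odd.

Under (H) we have $1+\|g(x)\|\asymp(1+\|x\|)^q$. Both $g^\infty$ and $g$ are surjective, by Borsuk's theorem and the homotopy invariance of degree [7]. Thus $g:X\to K$ is a proper continuous bijection, and hence a homeomorphism.

Let $K^\infty$ be the recession cone of $K$. We call $D(K):=K^\infty\setminus(-K^\infty)$ the set of *one-sided* recession directions.

**Definition 1** A direction $d\in D(K)$ is *regular* if $Dg^\infty(v)$ is invertible whenever $g^\infty(v)=d$. It is *straight* if $g$ maps some half-line onto a half-line $\{u+\tau d:\tau\ge0\}\subseteq K$. The pair $(g,K)$ has *property* (S) if $GVI(g,f,K)$ has a solution for every strictly monotone polynomial map $f$.

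By Sard's theorem, almost every vector is a regular value of $g^\infty$. For a regular direction, straightness can be read off from the coefficients of $g$.

**Proposition 1** *Assume (H) and $q\ge3$, and let $d\in D(K)$ be regular. Then $g^\infty(v)=d$ has exactly one solution $v$. Put*

$$x_d:=-Dg^\infty(v)^{-1}\mathcal B^{(2)}v^{q-1}.$$

*No line other than $x_d+\mathbb Rv$ is mapped by $g$ into a line parallel to $d$. The direction $d$ is straight if and only if $g(x_d+\mathbb Rv)\subseteq g(x_d)+\mathbb Rd$ and the latter line meets $K$.*

*Proof* Fix $u\in K$. The map $(\tau,x)\mapsto\tau^q(g(x/\tau)-u)$ is polynomial and equals $g^\infty(x)$ at $\tau=0$. By the implicit function theorem, each solution $v$ gives points $x(\tau)\to v$ with $g(x(\tau)/\tau)=u+\tau^{-q}d\in K$ for small $\tau>0$. Injectivity on $X$ shows that $v$ is unique. Since $q$ is odd, it follows that $g^\infty(x)\in\mathbb Rd$ only if $x\in\mathbb Rv$.

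Suppose that $g(\bar x+\tau\bar v)$ stays on a line parallel to $d$, where $\bar v\ne0$. The coefficient of $\tau^q$ lies in $\mathbb Rd$, so we may take $\bar v=v$. The coefficient of $\tau^{q-1}$ then gives $Dg^\infty(v)(\bar x-x_d)\in\mathbb Rd$. As $Dg^\infty(v)v=qd$, we obtain $\bar x\in x_d+\mathbb Rv$.

A polynomial map that sends a half-line into a line sends the whole line there, so the stated condition is necessary for straightness. Conversely, if it holds, then $g(x_d+\tau v)=g(x_d)+p(\tau)d$ with $p$ monic of degree $q$. For large $\tau_0$, the image of $\{\tau\ge\tau_0\}$ is a half-line in $K$. □

The next lemma is the standard recession argument for monotone problems; see [4, Chapter 2].

**Lemma 1** *Let $T:K\to\mathbb R^n$ be continuous and monotone. If no $\bar u\in K$ satisfies $\langle T(\bar u),u-\bar u\rangle\ge0$ for all $u\in K$, then some $d\in K^\infty\setminus\{0\}$ satisfies $\langle T(u),d\rangle\le0$ for all $u\in K$.*

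*Proof* For large $k$, the problem on the compact convex set $K\cap\{\|u\|\le k\}$ has a solution $u^k$ [5]. If $\|u^k\|<k$, then $u^k$ solves the problem on $K$, so $\|u^k\|=k$. For fixed $u\in K$ and large $k$, monotonicity gives $\langle T(u),u-u^k\rangle\ge0$. Take for $d$ a limit point of $u^k/k$. □

We shall verify monotonicity by differentiation.

**Lemma 2** *Assume (H), and let $f$ be a polynomial map.*

(i) *If at each point of $X$ we have $Df=G\,Dg$ for a matrix $G$ with $\langle G\xi,\xi\rangle>0$ for all $\xi\ne0$, then $f$ is strictly monotone.*

(ii) *If $\langle Df(x)\zeta,Dg(x)\zeta\rangle\ge c\|\zeta\|^2$ for all $x\in X$ and $\zeta\in\mathbb R^n$, where $c>0$, then $f$ is strongly monotone with constant $c$.*

*Proof* Let $\bar x\ne\tilde x$ lie in $X$, and put $\xi=g(\tilde x)-g(\bar x)\ne0$. The path $x(\tau)=g^{-1}(g(\bar x)+\tau\xi)$, $0\le\tau\le1$, is continuous and semialgebraic. Hence it is $C^1$ outside a finite set, and there $Dg\,\dot x=\xi$.

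In case (i), the derivative of $\langle f(x(\tau)),\xi\rangle$ is $\langle G\xi,\xi\rangle>0$ outside that set. In case (ii), $Dg$ is invertible on $X$, so the path is $C^1$ throughout, and the derivative is at least $c\|\dot x\|^2$. Integration and the Cauchy–Schwarz inequality finish the proof. □

We now introduce coordinates adapted to a regular direction $d\in D(K)$, assuming (H) and $q\ge3$. All the properties under discussion are preserved by affine changes of $x$, and by replacing $(f,g,K,d)$ with $(L^{-\top}f,\,Lg+a,\,LK+a,\,Ld)$ for invertible $L$. Since $-d\notin K^\infty$, some linear functional is bounded below on $K$ and positive at $d$. We may therefore assume that

$$v=d=e_1,\qquad K\subseteq\{u:u_1\ge1\}.\tag{1}$$

Write $x=(x_1,x')$ and $g=(r,w)$, where $r$ is scalar. Put $t=1/x_1$ and $y=x'/x_1$. Then $\hat r=t^qr$ and $\hat w=t^qw$ are polynomials in $(t,y)$ with $\hat r(0)=1$ and $\hat w(0)=0$. The matrix $D_y\hat w(0)$ is invertible, because $Dg^\infty(e_1)$ is invertible and has first column $qe_1$. Hence

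$$\sigma:=r^{-1/q}=t\,\hat r^{-1/q},\qquad z:=w/r=\hat w/\hat r$$

are analytic coordinates near $(t,y)=0$. For small $\delta\in(0,\frac12)$, the set

$$U:=\{x:\ r>\delta^{-q},\ \|w\|<\delta r\}$$

lies in this chart. Indeed, $r\to+\infty$ and $w/r\to0$ force $\|x\|\to\infty$ and $x/\|x\|\to e_1$.

Below, *analytic* means analytic in $(\sigma,z)$ on a neighbourhood of $\{|\sigma|\le\delta,\ \|z\|\le\delta\}$. We decrease $\delta$ finitely many times without comment. The matrix $\sigma^{q-1}Dg$ is analytic and equals $Dg^\infty(e_1)$ at the origin. Thus $(r,w)$ are coordinates on $U$, and there

$$\|Dg^{-1}\|\lesssim\sigma^{q-1},\qquad r\partial_r=-\frac{\sigma}{q}\partial_\sigma-\langle z,\nabla_z\rangle,\qquad\nabla_w=\sigma^q\nabla_z .\tag{2}$$

Here $Dg^{-1}$ denotes the inverse of the Jacobian matrix.

Nonconstant polynomials can be bounded on unbounded sets, a phenomenon studied through behaviour at infinity in [9, 12]. We need polynomials that tend to zero at a controlled rate along all the curves $w=\text{const}$ in $X$ at once.

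**Lemma 3** *Assume (H), $q\ge3$ and (1), with $d$ regular and not straight. After translations of $x'$ and $w$, there are a vector $E$ of polynomials in $x$ of degree at most $q-1$ and a choice $\omega=w$ or $\omega=(1,w)$ such that*

(i) *$\omega$ and $E$ have no zero in $X$, and the part of $E$ of degree $q-1$ has no zero outside $\mathbb Re_1$;*

(ii) *$E=\sigma A\omega$ on $U$, where $A$ is an analytic matrix with $A(0)^\top A(0)=I$.*

*Proof* Let $y=\eta(t)$ be the analytic solution of $\hat w(t,y)=0$ with $\eta(0)=0$. Translating $x'$ changes $y$ by a constant vector times $t$, so we may assume $\eta'(0)=0$. Let $s\in[2,\infty]$ be the order of $\eta$ at $0$. Since $y-\eta(t)$ vanishes on $\{z=0\}$, we have

$$y-\eta(t)=\sigma^q\,\Gamma w,\qquad t^q=\sigma^q\,\hat r,\tag{3}$$

with $\Gamma$ analytic and $\Gamma(0)$ invertible.

We take $E=t^{1-q}\hat E$, where $\hat E$ is a list of polynomials in $(t,y)$ of degree at most $q-1$. Then $E$ is polynomial in $x$ of degree at most $q-1$. In both cases below, $j$ runs over $2,\dots,n$.

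*Case 1: $s\ge q$.* Here $\hat w(t,0)=O(t^q)$, so the polynomial $w(x_1,0)$ is bounded, and hence constant. Translate $w$ so that this constant is zero. Then (3) holds with $\eta=0$. The $x_1$-axis is mapped into the $u_1$-axis, which misses $K$ by Proposition 1. Thus $\omega:=w$ has no zero in $X$. Put

$$\hat E=\big(y_j,\ \ t^{q-2}y_j,\ \ y_j^{q-1}\big)_j .$$

By (3), $\hat E=\sigma^q\hat A\omega$ with $\hat A$ analytic and $\hat A(0)$ of full column rank. The entries of $E$ include $x_j$ and $x_j^{q-1}$, which gives (i).

*Case 2: $2\le s\le q-1$.* Write $\eta(t)=\alpha t^s+\cdots$ with $\alpha\ne0$, and let $\tilde\eta$ be the Taylor polynomial of $\eta$ of degree $q-1$. Put $\omega=(1,w)$ and

$$\hat E=\big(y_j-\tilde\eta_j(t),\ \ t^{q-s}y_j,\ \ t^{q-1-s}y_j-\alpha_jt^{q-1},\ \ y_j^{q-1}\big)_j .$$

Every entry has degree at most $q-1$ and is $O(t^q)$ on $y=\eta(t)$. So every entry is an analytic combination of $t^q$ and the components of $y-\eta(t)$. At the origin, the coefficient matrices of the first two groups are $(*\ \ I)$ and $(\alpha\ \ 0)$. By (3), we again have $\hat E=\sigma^q\hat A\omega$ with $\hat A(0)$ of full column rank. The entries of $E$ include $x_j^{q-1}$ and $x_1^{s-1}x_j-\alpha_j$, which gives (i).

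In both cases $E=\sigma(\sigma/t)^{q-1}\hat A\omega$, and $\sigma/t$ is analytic with value $1$ at the origin. Multiplying $E$ by a suitable invertible constant matrix gives (ii) and preserves (i). □

## 3 Main result

We first prove the criterion. We then give an explicit unsolvable problem and apply the criterion to particular classes.

**Theorem 2** *Let $g$ and $K$ satisfy (H).*

(i) *If every $d\in D(K)$ is straight, then $(g,K)$ has property* (S).

(ii) *If some $d\in D(K)$ is regular and not straight, then there is a strictly monotone polynomial map $f$ with $\langle f,d\rangle<0$ on $X$. For this $f$, $GVI(g,f,K)$ has no solution.*

(iii) *If, in (ii), $K$ is a polyhedron and $Dg$ is invertible on $X$, then $f$ can be chosen strongly monotone.*

*In particular, if all directions in $D(K)$ are regular, then* (S) *holds if and only if all of them are straight.*

*Proof of (i)* Suppose that $f$ is a strictly monotone polynomial map and that there is no solution. Lemma 1, applied to $T=f\circ(g|_X)^{-1}$, gives $d\in K^\infty\setminus\{0\}$ such that the polynomial $h=\langle f,d\rangle$ is nonpositive on $X$. By strict monotonicity, $h\circ (g|_X)^{-1}$ increases strictly in the direction $d$.

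If $d\in D(K)$, choose a half-line $\bar x+\tau v$ as in Definition 1. Then $g(\bar x+\tau v)=u+p(\tau)d$ for a polynomial $p$ that is eventually strictly increasing. So the polynomial $h(\bar x+\tau v)$ is eventually strictly increasing, and it tends to $+\infty$. This is a contradiction.

Otherwise $K$ contains a line with direction $d$. Its preimage $Z$ is a real algebraic curve, and $h$ maps $Z$ bijectively onto an open interval in $(-\infty,0)$. We use a parity argument in the spirit of [2]. The Zariski closure of $Z$ in $\mathbb C^n$ is a complex curve whose set of real points is $Z$. On this curve, the number of solutions of $h=\beta$ is finite and constant for all but finitely many $\beta\in\mathbb C$. For real $\beta$, the nonreal solutions occur in conjugate pairs. Hence the number of solutions in $Z$ has the same parity for all but finitely many real $\beta$. But this number is $1$ on an interval and $0$ for $\beta>0$, a contradiction.

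*Proof of (ii)* If $q=1$, every direction in $D(K)$ is straight. So $q\ge3$, and we may use (1) and Lemma 3. Put

$$P=\|\omega\|^2,\quad W=1+\|w\|^2,\quad Q=r^2+W,\quad\varepsilon=\|E\|^2/P,\quad J=\det Dg,\quad\rho=1+\|x\|.$$

On $X$ we have $r\ge1$ and $0<P\le W$. Let $\mathcal R$ be the ring of functions $p/(PW)^k$, where $p$ is a polynomial in $x$ and $k\ge0$.

The function $-1/Q$ is negative and increases with $r$ on $X$. We shall imitate it in $\mathcal R$. We can then clear the denominator, which does not depend on $r$.

*Step 1: basic estimates.* Let $X_1=X\cap U$ and $X_2=X\setminus U$. On $X_1$, Lemma 3(ii) gives

$$W/r^2=\sigma^{2q}+\|z\|^2\le1,\qquad \varepsilon/\sigma^2=\|A\omega\|^2/\|\omega\|^2=1+O(\sigma+\|z\|)\ge\tfrac12 .\tag{4}$$

The set $X_2$ is closed, and no sequence in it tends to infinity in the direction $e_1$ or $-e_1$. The parts of $w$ and $E$ of degrees $q$ and $q-1$, respectively, have no zero outside $\mathbb Re_1$. So Lemma 3(i) gives

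$$P\asymp W\asymp Q\asymp\rho^{2q},\qquad\varepsilon\asymp\rho^{-2}\qquad\text{on }X_2 .\tag{5}$$

Consequently $Q\varepsilon^q\asymp1$ on all of $X$.

Call a function $a$, smooth near $X$, *tame* if it is bounded on $X$ and at each point of $X$ we can write

$$\nabla a=a_r\nabla r+(Dw)^\top a_w,\qquad|a_r|\le Cr/Q,\quad\|a_w\|\le C/\sqrt P,\tag{6}$$

with $C$ independent of the point. Where $J\ne0$, the coefficients $a_r,a_w$ are the partial derivatives in the coordinates $(r,w)$. At other points we fix a choice, and we compute the coefficients of sums and products by the usual rules. The tame functions form an algebra.

*Step 2: two tame functions.* Put $\nu=q+n(q-1)$, $J_0=\det Dg^\infty(e_1)$ and

$$\gamma:=J_0^{-2}\,r^2J^2\varepsilon^\nu\in\mathcal R .$$

We claim that $\gamma$ and $\gamma Q\varepsilon^q$ are tame.

On $X_1$, analytic functions are bounded and satisfy (6), by (2) and (4). So do the quotients $\omega_i\omega_j/P$, which depend only on $w$, and hence so does $\varepsilon/\sigma^2$. The claim on $X_1$ now follows from

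$$\gamma=J_0^{-2}\big(\sigma^{n(q-1)}J\big)^2(\varepsilon/\sigma^2)^\nu,\qquad Q\varepsilon^q=(1+\sigma^{2q}+\|z\|^2)(\varepsilon/\sigma^2)^q .$$

The first identity also shows that

$$|1-\gamma|\lesssim\sigma+\|z\|\quad\text{on }X_1 .\tag{7}$$

On $X_2$, each of the two functions has the form $a=r^2J^2\beta$, where $\beta=p/P^k$ and $\deg p\le2qk-2\nu$. By (5), $|\beta|\lesssim\rho^{-2\nu}$ and $\|\nabla\beta\|\lesssim\rho^{-2\nu-1}$. Thus $|J^2\beta|\lesssim\rho^{-2q}$. At every point, including those where $J=0$,

$$\nabla(J^2\beta)=Dg^\top\zeta,\qquad\zeta:=\operatorname{adj}(Dg)^\top(2\beta\nabla J+J\nabla\beta),$$

and

$$\|\zeta\|\lesssim\rho^{(n-1)(q-1)+n(q-1)-1-2\nu}=\rho^{-3q}.$$

Since $r\lesssim\rho^q$, the function $a$ is bounded. Moreover,

$$|a_r|\lesssim r\rho^{-2q}+r^2\rho^{-3q}\lesssim r/Q,\qquad\|a_w\|\lesssim r^2\rho^{-3q}\lesssim1/\sqrt P .$$

This proves the claim.

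*Step 3: a substitute for $1/Q$.* Put $S=Q/W\ge1$ and

$$\theta:=(1-\gamma)^{2q+2}S+\gamma Q\varepsilon^q .$$

By construction, $\theta/Q\in\mathcal R$. Since $\gamma\ge0$, we have $\theta\gtrsim(1-\gamma)^{2q+2}+\gamma\gtrsim1$ on $X$.

The function $(1-\gamma)^{2q}S$ is bounded on $X_2$ by (5), and on $X_1$ by (4) and (7). Also $S_r=2rS/Q$ and $\|S_w\|\le2S/\sqrt P$. The product rule and Step 2 show that $\theta$ is tame.

Multiply $\theta$ by a positive constant so that $c\le\theta\le1$ on $X$ for some $c\in(0,1)$. Put $\Theta=1-(1-\theta)^N$. Since $N(1-c)^{N-1}\to0$, we may fix $N$ so that $\frac12\le\Theta\le1$ and $|\Theta_r|\le r/(2Q)$ on $X$.

Now $\Theta$ is a multiple of $\theta$ in $\mathcal R$. Hence $\varphi:=\Theta/Q$ belongs to $\mathcal R$, and on $X$,

$$\varphi\ge\frac1{2Q},\qquad-\varphi_r=\frac{2r\Theta}{Q^2}-\frac{\Theta_r}{Q}\ge\frac{r}{2Q^2},\qquad\|\varphi_w\|\lesssim\frac1{Q\sqrt P}.$$

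*Step 4: the map $f$.* For every sufficiently large integer $k\ge1$, the function $h:=-(PW)^k\varphi$ is a polynomial in $x$. On $X$ it satisfies

$$h\le-\frac{(PW)^k}{2Q},\qquad h_r\ge\frac{(PW)^k\,r}{2Q^2},\qquad\|h_w\|\lesssim\frac{(PW)^k}{Q\sqrt P}.\tag{8}$$

In particular, $\|h_w\|^2/h_r\lesssim P^{k-1}W^k/r\le W^{2k}$. For $M>0$, define

$$f^{(k)}:=\big(h,\ MW^{2k}w\big).$$

At each point of $X$ we have $Df^{(k)}=G\,Dg$, where

$$G=\begin{pmatrix}h_r&h_w^\top\\0&M\big(W^{2k}I+4kW^{2k-1}ww^\top\big)\end{pmatrix}.$$

Fix $M$ sufficiently large. Then, for all $\xi=(\xi_1,\xi')$,

$$\langle G\xi,\xi\rangle\ge\frac{h_r}2\xi_1^2+\Big(MW^{2k}-\frac{\|h_w\|^2}{2h_r}\Big)\|\xi'\|^2\ge\frac{(PW)^k\,r}{4Q^2}\xi_1^2+W^{2k}\|\xi'\|^2 .\tag{9}$$

By Lemma 2(i), $f=f^{(k)}$ is strictly monotone, and $\langle f,d\rangle=h<0$ on $X$. For every $x\in X$, the point $u=g(x)+d\in K$ violates the variational inequality. So there is no solution.

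*Proof of (iii)* The bound (9) decays too quickly in $r$ to give strong monotonicity. We add a polynomial map whose first component behaves like $-r^{-1/q}$.

The set $\omega(X)$ is a polyhedron that does not contain $0$. So there is a vector $\ell$ with $\lambda:=\langle\ell,\omega\rangle\ge1$ on $X$. The function $\lambda$ is affine in $w$, and $P\gtrsim1$ on $X$.

A continuous semialgebraic function on a closed semialgebraic set has polynomial growth [3, Proposition 2.6.2]. Applying this to $1/J$, we see that $\|Dg^{-1}\|$ is bounded on $X$ by a constant times a power of $\rho$.

Now $(r,w)$ are local coordinates at every point of $X$, and $\sigma=r^{-1/q}\in(0,1]$ is defined on all of $X$. Let $\mathcal O_j$ be the class of functions $a$, smooth near $X$, such that for some integer $i$,

$$|a|+r|\partial_ra|+\|\nabla_wa\|\lesssim W^i\sigma^j\quad\text{on }X.$$

Then $\mathcal O_j\mathcal O_{j'}\subseteq\mathcal O_{j+j'}$, $\lambda^{\pm1}\in\mathcal O_0$, $\sigma\in\mathcal O_1$ and $r\in\mathcal O_{-q}$.

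Consider the polynomial $p_0=\langle A(0)\ell,E\rangle$, and define $\kappa$ by $p_0=\sigma\lambda(1+\kappa)$. We claim that $\kappa\in\mathcal O_1$. On $X_1$,

$$\kappa=\langle\ell,(A(0)^\top A-I)\omega\rangle/\lambda .$$

The matrix here is analytic and vanishes at the origin, so the estimate follows from (2) and $z=\sigma^qw$. On $X_2$, the quantities $|\kappa|$, $r|\partial_r\kappa|$, $\|\nabla_w\kappa\|$ and $1/\sigma$ have polynomial growth in $\rho$, and hence in $W$ by (5). This proves the claim.

Put $m=4q$ and $\mu=qm+1$, and define the polynomial

$$p:=p_0\sum_{j=0}^{m}\binom{-1/q}{j}\lambda^{q(m-j)}\big(rp_0^q-\lambda^q\big)^j .$$

Since $rp_0^q=\lambda^q(1+\kappa)^q$, we have $p=\sigma\lambda^\mu\psi(\kappa)$, where

$$\psi(\kappa)=(1+\kappa)\sum_{j=0}^m\binom{-1/q}{j}\big((1+\kappa)^q-1\big)^j .$$

By the binomial series, the polynomial $\psi(\kappa)-1$ is divisible by $\kappa^{m+1}$. Hence $p-\sigma\lambda^\mu\in\mathcal O_{4q}$.

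With $c_0=(\mu+1)q/(q-1)$, consider the polynomial map

$$f^*:=\big(-\lambda p,\ c_0\,r\,p\,\nabla_w\lambda\big).$$

Its components differ by elements of $\mathcal O_{3q}$ from those of

$$T^*(r,w)=\big(-\lambda^{\mu+1}r^{-1/q},\ c_0\lambda^\mu r^{1-1/q}\nabla_w\lambda\big).$$

The choice of $c_0$ makes the off-diagonal blocks of $DT^*$ cancel in the symmetric part. The lower diagonal block is positive semidefinite, and the upper entry is at least $r^{-1-1/q}/q$. So, for some $C$ and $i$, the matrix $G^*=Df^*\,Dg^{-1}$ and the component $f_1^*$ satisfy

$$\langle G^*\xi,\xi\rangle\ge\tfrac1qr^{-1-1/q}\xi_1^2-CW^ir^{-3}\|\xi\|^2,\qquad f_1^*\le CW^ir^{-3}\qquad\text{on }X.$$

On the other hand, $P\gtrsim1$ and $Q\le2r^2W$. So (8) and (9) give

$$-h\gtrsim W^{k-1}r^{-2},\qquad\langle G\xi,\xi\rangle\gtrsim W^{k-2}r^{-3}\|\xi\|^2+\|\xi'\|^2 .$$

Choose $k\ge i+2$ as in Step 4, so large that $r^3\|Dg^{-1}\|^2\lesssim W^{k-2}$ on $X_2$. Then put $f=f^*+M'f^{(k)}$ with $M'$ sufficiently large. On $X$ we obtain $f_1<0$ and

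$$\langle Df\,Dg^{-1}\xi,\xi\rangle\gtrsim\big(r^{-1-1/q}+W^{k-2}r^{-3}\big)\|\xi\|^2\gtrsim\|Dg^{-1}\xi\|^2 .$$

The last inequality holds on $X_2$ by the choice of $k$. On $X_1$ it follows from (2), because $\|Dg^{-1}\|^2\lesssim r^{-2+2/q}\le r^{-1-1/q}$ for $q\ge3$. Lemma 2(ii) completes the proof. □

**Remark 1** Regularity cannot be omitted from (ii). Let $g=(x_1^3,x_2^3-x_1)$ and $K=\mathbb R_+\times\{0\}$. Then (H) holds, and $X=\{(\tau^3,\tau):\tau\ge0\}$ contains no half-line. Nevertheless (S) holds by Lemma 1, because a strictly increasing polynomial $f_1(\tau^3,\tau)$ is unbounded above.

The construction above does not control the leading tensor of $f$. In the following example, every hypothesis of Theorem 1 holds except (b), and (b) fails only on one line.

**Example 1** Let $K=\mathbb R^2_+$, write $y_1=x_1+1$ and $y_2=x_2+2$, and put

$$g(x)=\big(y_1^3-1,\ \ y_2^3-y_1^3-7\big),\qquad f(x)=\big(y_1^3-y_2^3+y_1^2-y_2^2,\ \ y_2^3+y_2^2\big).$$

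The map $g$ is injective, $g(0)=0\in K$, and $X=\{x:y_1\ge1,\ y_2^3-y_1^3\ge7\}$.

(i) *The map $f$ is strongly monotone.* A direct computation gives

$$\langle Df\,\zeta,Dg\,\zeta\rangle=9(y_1^2\zeta_1-y_2^2\zeta_2)^2+6\big(y_1^3\zeta_1^2-2y_1^2y_2\zeta_1\zeta_2+y_2^3\zeta_2^2\big).$$

On $X$, put $\alpha=y_1^3\ge1$ and $\beta=y_2^3-y_1^3\ge7$. The form in the last bracket has determinant $y_1^3y_2^2(y_2-y_1)\ge\alpha\beta/3$ and trace $2\alpha+\beta$. Its least eigenvalue is therefore at least $\alpha\beta/(6\alpha+3\beta)\ge7/27$. So Lemma 2(ii) applies with $c=1$.

(ii) *Both leading tensors are positive definite.* Indeed,

$$\langle f^\infty(x),x\rangle=x_1^4-x_1x_2^3+x_2^4,\qquad\langle g^\infty(x),x\rangle=x_1^4-x_1^3x_2+x_2^4 .$$

(iii) *Condition (b) fails only on the line $x_1=x_2$.* We have $\langle f^\infty(x),g^\infty(x)\rangle=(x_1^3-x_2^3)^2$.

(iv) *There is no solution.* On $X$ we have $y_2>y_1>0$, so $f_1<0$. A solution would need $f(x)\ge0$.

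Here $d=e_1$ is regular and not straight. The line of Proposition 1 is $y_1=y_2$, and its image $u_2=-7$ misses $K$.

Example 1 also shows that the growth condition of Pang and Yao cannot be omitted for cubic maps. The next result shows that $g$ could not have had smaller degree, and that an $f$ with positive definite leading tensor could not have had larger degree than $g$.

**Proposition 2** *Let $f,g$ be polynomial maps. Then $GVI(g,f,K)$ has a solution in each of the following cases:*

(i) *$g$ is injective, $\deg g\le2$, and $f$ is strongly monotone;*

(ii) *(H) holds, $K$ has an interior point, $f$ is strictly monotone, $\deg f>\deg g$, and $f^\infty(x)\ne0$ for $x\ne0$.*

*Proof* An injective polynomial map of $\mathbb R^n$ into itself is surjective [2], and hence a homeomorphism by invariance of domain. So in both cases $T=f\circ(g|_X)^{-1}$ is continuous and monotone on $K$. Suppose that there is no solution, and take $d$ from Lemma 1.

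(i) Fix $u\in K$, and put $x^k=g^{-1}(u+2^kd)$ and $h_k=\langle f(x^k),d\rangle$. The sequence $h_k$ is increasing and nonpositive, so

$$c\|x^{k+1}-x^k\|^2\le2^k(h_{k+1}-h_k)=o(2^k).$$

Thus $\|x^k\|=o(2^{k/2})$ and $\|g(x^k)\|=o(2^k)$, a contradiction.

(ii) Choose $u$ and $\delta_0>0$ such that $u+e\in K$ whenever $\|e\|\le\delta_0$. For these $e$ and all $\tau\ge0$, monotonicity gives

$$\langle T(u+\tau d),e\rangle\le\tau\langle T(u+\tau d),d\rangle-\langle T(u+e),\tau d-e\rangle\le C(1+\tau).$$

Hence $\|T(u+\tau d)\|=O(\tau)$ as $\tau\to\infty$. But the hypotheses give $\|T(u+\tau d)\|\asymp\tau^{\deg f/\deg g}$ for large $\tau$, a contradiction. □

We now apply Theorem 2. First we determine the sets $K$ on which strict monotonicity suffices for every $g$ satisfying (H).

**Corollary 1** *If $K^\infty$ is a linear subspace, then $(g,K)$ has property* (S) *whenever (H) holds. Otherwise, the space of cubic maps contains a nonempty open set of diffeomorphisms $g$, with positive definite leading tensors, each of which admits a strongly monotone polynomial $f$ with $GVI(g,f,K)$ unsolvable. This open set contains maps with $g(0)\in K$.*

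*Proof* In the first case $D(K)$ is empty. Otherwise, choose a unit vector $d\in D(K)$, a unit vector $e\perp d$, a point $b\in K$, and a closed half-space $K'\supseteq K$ with $d\in D(K')$. Put

$$g_0(x)=\|x\|^2x+x+\langle d,x\rangle e+b .$$

Then $\langle Dg_0(x)\zeta,\zeta\rangle\ge(\|x\|^2+\frac12)\|\zeta\|^2$. So every cubic $g$ sufficiently close to $g_0$ satisfies $\langle Dg(x)\zeta,\zeta\rangle\ge\frac14(\|x\|^2+1)\|\zeta\|^2$. Such a $g$ is a diffeomorphism, its leading tensor is positive definite, and $d$ is regular for it.

For $g_0$ we have $v=d$, $x_d=0$ and $Dg_0(x_d)v=d+e\notin\mathbb Rd$. Since $v$ and $x_d$ depend continuously on $g$, Proposition 1 shows that $d$ is not straight for $(g,K')$ when $g$ is near $g_0$. Apply Theorem 2(iii) to $(g,K')$. The resulting $f$ is strongly monotone on $K$ and satisfies $\langle f,d\rangle<0$ on $X$. □

Next we determine the maps $g$ for which strict monotonicity suffices on every $K$.

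**Corollary 2** *Let $g$ be an injective polynomial map with positive definite leading tensor. Then $(g,K)$ has property* (S) *for every $K$ if and only if $g$ is affine. If $g$ is not affine, there is an unsolvable strongly monotone polynomial problem on a translate of a full-dimensional simplicial cone.*

*Proof* If $g$ is affine, every direction in $D(K)$ is straight. Otherwise $q\ge3$. Choose a regular value $d\ne0$ of $g^\infty$, and introduce the coordinates (1) and the set $U$ for the half-line $\mathbb R_+d$.

By Proposition 1, at most one line parallel to $e_1$ is the image of a line. Choose $w^0$ componentwise larger than the $w$-coordinate of that line, or arbitrarily if there is none. Put

$$K=(r_0,w^0)+\operatorname{cone}\{e_1,\ e_1/\delta+e_2,\ \dots,\ e_1/\delta+e_n\}.$$

Then $e_1\in D(K)$ is not straight. For large $r_0$ we have $X\subseteq U$, so $Dg$ is invertible on $X$. Theorem 2(iii) applies. □

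For complementarity problems in which $g$ is given by one sufficiently regular tensor, the hypothesis $g(0)\in K$ of Theorem 1 is exactly the condition for (S).

**Corollary 3** *Let $g(x)=\mathcal Bx^q+b$ with $q\ge3$ odd. Suppose that $g$ is injective and that $Dg(x)$ is invertible for $x\ne0$. Then $(g,\mathbb R^n_+)$ has property* (S) *if and only if $b\ge0$. If $b\not\ge0$, some strongly monotone polynomial $f$ makes the problem unsolvable.*

*Proof* Every $d\in\mathbb R^n_+\setminus\{0\}$ is regular, and $x_d=0$. So $d$ is straight exactly when $b+\mathbb Rd$ meets $\mathbb R^n_+$. This always holds if $b\ge0$. If $b_j<0$, it fails for $d=e_i$ with $i\ne j$. In that case $0\notin X$, so Theorem 2(iii) applies. □

Finally, take $g(x)=x$. Part (i) of Theorem 2, which is the elementary part, says that a polynomial variational inequality that is strictly monotone on $K$ is always uniquely solvable. Thus neither $0\in K$ nor a condition on the leading tensor is needed for the existence and uniqueness statements in [13, Corollary 2] and [6, Proposition 4.3]. This also answers [14, Question 5.1], which asks whether $0\in K$ can be removed for tensor variational inequalities. By Corollary 2, the statement extends to no nonaffine injective $g$ with positive definite leading tensor.

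## 4 Conclusions

We studied how far the conditions on $f$ in the theorem of Wang, Huang and Xu can be removed. Under (H) and regularity of the one-sided recession directions, strict monotonicity alone suffices exactly when all those directions are straight. On polyhedra with $Dg$ invertible on $g^{-1}(K)$, the same criterion governs strong monotonicity. A cubic example shows that the nonorthogonality condition cannot be waived even on one line.

Two questions remain open. We have no criterion for directions that are not regular, and Remark 1 shows that one would have to allow polynomial curves other than lines. We also give no bound on the degree of the constructed map $f$.
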